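\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ld}{\ell^*_{\mathrm{dec}}}
\newcommand{\lc}{\ell^*_{\mathrm{cen}}}

\begin{document}
\title{The Optimal Length of Perfectly Secure Decentralized Pliable Index Codes Has No Computable Bound in the Number of Users}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider secure decentralized Pliable Index CODing (PICOD) with arbitrary side information, zero-error decoding and perfect individual security. For circular side information and linear codes, removing the central transmitter is known to cost a factor of about three. We show that in general no computable function of the number $n$ of users bounds this cost. For every computable $f$ there are instances that a central transmitter solves securely with two transmissions, but whose optimal decentralized length is finite and larger than $f(n)$. In these instances one user holds all the messages except one. The converse holds for every message size and for nonlinear encoders. We also give an explicit family with $m$ messages and $O(\log m)$ users that needs $\Theta(m)$ transmissions. In contrast, length $n(n-1)$ suffices whenever a secure linear decentralized code exists, and a central transmitter needs length at most $2^{n^2}$ whenever it can serve the users securely.
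\end{abstract}

\section{Introduction}

This paper asks how much is lost by removing the central transmitter from Pliable Index CODing (PICOD) when a security constraint is in force.

\paragraph*{Index Coding and Pliable Index Coding}
In Index Coding (IC), a transmitter broadcasts to $n$ users, each of which holds some of the $m$ messages and wants a prescribed further one~\cite{bbjk}. In PICOD any new message is acceptable~\cite{bf}. Sending one message per user solves either problem with $n$ transmissions, however large $m$ is. For PICOD, $O(\log^2 n)$ transmissions are enough~\cite{sf}.

\paragraph*{Decentralized Problems}
In a decentralized system the users do the broadcasting, each from its own side information. For IC with linear codes this at most doubles the length~\cite{pw}. Decentralized PICOD was introduced in~\cite{lt-dec}, and in the cases solved there the loss is often much smaller.

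\paragraph*{Secure Centralized Problems}
Individual security requires that a user learn nothing about any single message that it neither holds nor is meant to decode. Constraints of this kind were studied for IC in~\cite{nar,lsas} and for PICOD in~\cite{sr,lt-priv}. When the side information sets are the circular windows of $s<m/2$ messages, the best linear length is about $m/(2s)$~\cite{lt-priv}.

\paragraph*{Secure Decentralized Problems}
Liu and Tuninetti combined the two requirements in~\cite{lt-sec}. For the same circular structure they gave the linear converse $3m/(2s)$, so that decentralization costs a factor of about three. In~\cite{lt-opt} they listed the linearly infeasible parameters, matched the converse to within an additive constant in the other cases, and named other side information structures as the next step. A scheme for one heterogeneous structure, with several decoded messages per user, appears in~\cite{pad}. These works leave open how large the cost of decentralization can be in general, and whether linear codes suffice.

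{\bf Contributions:}
We answer both questions in the zero-error, zero-leakage model of~\cite{lt-opt}, with arbitrary side information sets.
(i) Among feasible instances with secure centralized length at most two, the optimal decentralized length is not bounded by any computable function of $n$.
(ii) On an explicit family with $O(\log m)$ users, the optimal decentralized length is a constant fraction of the whole library. The large members of this family are feasible only with nonlinear codes.
(iii) A computable bound returns if security is dropped, if a central transmitter is available, or if a linear code exists.

Undecidability results for network coding imply that the required \emph{message size} can be uncomputably large~\cite{li}. Our bound is of a different kind. It concerns the number of transmitted bits \emph{per message bit}, and it holds for all message sizes at once.

Several of our tools are known. Letting one user imitate another is the basic step in~\cite{lt-priv,lt-sec}. Dougherty, Freiling and Zeger forced an abelian group by functional dependences~\cite{dfz06}, and defeated linear codes by placing both $\mathbb{Z}_2^2$ and $\mathbb{Z}_4$ on one alphabet~\cite{dfz05}. The encoding of endomorphisms and of word problems for finite groups follows the approach of~\cite{li,ky}, and Appendix~\ref{app:tools} adapts it. Masking by a uniform group element is standard~\cite{kil}. The new steps are a converse that charges a code the logarithm of the order of a permutation group, a small set of constraints that makes this group very large, and six users that remove the freedom to choose the desired messages.

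{\bf Paper Organization:}
Section~\ref{sec:model} gives the model and Section~\ref{sec:main} the results. Sections~\ref{sec:pf1} and~\ref{sec:pf2} prove the two theorems, and Section~\ref{sec:end} concludes. The constructions used in Section~\ref{sec:pf1} are proved in the Appendices.

\section{Problem Formulation}
\label{sec:model}

An instance has $n$ users $u_1,\dots,u_n$ and $m$ messages $w_1,\dots,w_m$, which are independent and uniform on $\F_2^\kappa$. User $u_i$ holds $W_{A_i}:=(w_j:j\in A_i)$, where $A_i\subsetneq[m]$. The sets $A_i$ are public, and the code designer chooses $\kappa\ge1$.

In a \emph{decentralized} code, user $u_i$ broadcasts
\begin{align}
X_i:=\mathbf{ENC}_i(W_{A_i})\in\F_2^{\kappa\ell_i}.
\end{align}
All users receive $X:=(X_1,\dots,X_n)$, and the length is $\ell:=\sum_i\ell_i$. In a \emph{centralized} code, $X\in\F_2^{\kappa\ell}$ is any function of the messages. A code is \emph{linear} if its encoders are $\F_2$-linear. This includes vector linear codes.

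A code is \emph{valid} if for every $i$ there is an index $d_i\notin A_i$ such that
\begin{align}
H(w_{d_i}\mid X,W_{A_i})&=0, \label{eq:dec}\\
I(w_j;X,W_{A_i})&=0\quad\text{for all } j\notin A_i\cup\{d_i\}. \label{eq:sec}
\end{align}
We write $\ld$ and $\lc$ for the infimum of $\ell$ over all $\kappa$ and all valid decentralized and centralized codes, respectively. The infimum of the empty set is $\infty$. An instance is \emph{feasible} if $\ld<\infty$. Let $\Lambda(n)$ be the supremum of $\ld$ over the feasible instances with at most $n$ users and any number of messages. Logarithms are in base two, and all implied constants are absolute.

\section{Main Contributions}
\label{sec:main}

\begin{thm}[\bf The cost of decentralization]
\label{thm:main}
There is a family of feasible instances, in each of which $\lc\le2$ and one user holds all the messages but one, with the following properties.
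\begin{enumerate}
\item For every computable $f:\mathbb{N}\to\mathbb{N}$ there are infinitely many $n$ for which some $n$-user instance of the family has $\ld>f(n)$.
\item For every $k\ge1$ the family contains an explicit instance with $O(k)$ users, $m=O(2^k)$ messages, and $2^{k-2}\le\ld\le m$.
\end{enumerate}
\end{thm}

The lower bounds also hold when the users interact and have private randomness (Remark~\ref{rem:inter}). The codes that establish feasibility use neither.

\begin{thm}[\bf Upper bounds for $n$ users]
\label{thm:upper}
\leavevmode
\begin{enumerate}
\item $\Lambda(n)$ is finite for every $n$.
\item If an $n$-user instance has a valid linear decentralized code, then it has one of length at most $n(n-1)$.
\item If an $n$-user instance has a valid centralized code, then $\lc\le2^{n^2}$.
\end{enumerate}
\end{thm}

Thus $\Lambda$ is a finite function with no computable upper bound. For large $k$, the instances in Theorem~\ref{thm:main}(2) have $\ld>n(n-1)$, so they admit no valid linear decentralized code of any length. The proof also applies to centralized IC with prescribed demands.

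\begin{cor}[\bf Secure index coding]
\label{cor:ic}
Suppose that the indices $d_i$ in \eqref{eq:dec} and \eqref{eq:sec} are given as part of the instance. Among the instances that have a valid centralized code, the optimal centralized length is not bounded by any computable function of $n$.
\end{cor}

Table~\ref{tab} compares the settings.

\begin{table}[ht]
\centering
\caption{Worst-case optimal length over the $n$-user instances that are solvable in each setting.}
\label{tab}
\begin{tabular}{||l l l||}
\hline
Setting & Length & Reason\\
\hline\hline
Decentralized PICOD, no security & $\le n$ & uncoded transmission\\
Secure decentralized PICOD, linear codes & $\le n(n-1)$ & Theorem~\ref{thm:upper}\\
Secure centralized PICOD & $\le 2^{n^2}$ & Theorem~\ref{thm:upper}\\
Secure decentralized PICOD & finite, no computable bound & Theorems~\ref{thm:main} and~\ref{thm:upper}\\
Secure centralized IC & no computable bound & Corollary~\ref{cor:ic}\\
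\hline
\end{tabular}
\end{table}

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:pf1}

\subsection{Constraint systems}

A \emph{system} $\mathcal S$ consists of finitely many variables, each declared \emph{short} or \emph{long}, and finitely many constraints of the forms $Z\to v$ and $Z\perp v$. Here $v$ is a short variable and $Z$ is a set of other variables. The size $|\mathcal S|$ is the number of variables plus the number of constraints.

A \emph{realization} over $\Sigma=\F_2^\kappa$ makes the variables jointly distributed finite random variables. The short ones take values in $\Sigma$, and the long ones in arbitrary finite sets. We require that
\begin{itemize}
\item for each constraint $Z\to v$, the variable $v$ is a function of $Z$;
\item for each constraint $Z\perp v$, the variable $v$ is uniform on $\Sigma$ and independent of $Z$.
\end{itemize}
For a pair $v=(v_0,v_1)$ of short variables, $Z\to v$ abbreviates $Z\to v_0$ and $Z\to v_1$. Likewise $Z\perp v$ abbreviates $Z\perp v_0$ and $(Z,v_0)\perp v_1$.

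The first proposition turns a system into an instance. The number of users does not depend on how large the long variables must be. The proof is in Appendix~\ref{app:embed}.

\begin{prop}
\label{prop:embed}
Let $\mathcal S$ have $j$ long variables. Suppose that, for some integers $\kappa,R\ge1$, it has a realization over $\F_2^\kappa$ that is a function of $R\kappa$ independent uniform bits. Then there is an instance with $O(|\mathcal S|)$ users and $m=O(|\mathcal S|+(j+1)R)$ messages such that:
\begin{enumerate}
\item One user holds all the messages but one, $\lc\le2$, and $\ld\le m$.
\item Let $Y$ be a long variable and $Z$ a set of other variables. If $I(Y;Z)\ge\lambda\log|\Sigma|$ in every realization, over every $\Sigma$, then $\ld\ge\lambda$.
\end{enumerate}
\end{prop}

Let $\Gamma$ be a group given by a finite presentation, and let $g$ be a word that is nontrivial in some finite quotient $Q$ of $\Gamma$. Let $N$ be the number of generators plus the total length of the relators and of $g$. Let $D$ be the least size of a set on which $\Gamma$ acts with $g$ moving some point. The second proposition is proved in Appendices~\ref{app:tools} and~\ref{app:core}.

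\begin{prop}
\label{prop:core}
There is a system of size $O(N)$, with short variables only, that contains pairs $p,q,s^{(1)},s^{(2)}$ with the following properties.
\begin{enumerate}
\item In every realization over $\Sigma=\F_2^\kappa$, the tuple $(p,q)$ is uniform on $\Sigma^4$, and $s^{(i)}=\pi^{(i)}_q(p)$ for permutations $\pi^{(i)}_\alpha$ of $\Sigma^2$. The group
\[
G:=\big\langle(\pi^{(i)}_\alpha)^{-1}\pi^{(i)}_\beta:\ i\in\{1,2\},\ \alpha,\beta\in\Sigma^2\big\rangle
\]
satisfies $\log|G|\ge D\kappa/4$.
\item For $\kappa=|Q|$ there is a realization that is a function of $16\kappa$ independent uniform bits, in which all the $\pi^{(i)}_\alpha$ lie in a permutation group $\mathcal H$ of order $2^{\kappa(2\kappa+1)}$.
\end{enumerate}
\end{prop}

\subsection{From a large group to a long code}

Add to the system of Proposition~\ref{prop:core} a pair $\zeta$ of short variables, three long variables $Y_0,Y_1,Y_2$, and, for $i=1,2$, the constraints
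\begin{align}
&(Y_0,\zeta)\to p, && (Y_0,p)\to\zeta, && (Y_i,\zeta)\to s^{(i)}, \label{eq:amp1}\\
&(Y_0,Y_i,q)\perp\zeta, && Y_0\perp q, && Y_i\perp q. \label{eq:amp2}
\end{align}

\paragraph{Converse}
Fix a realization. The pair $\zeta$ is uniform and independent of $Y_0$. By \eqref{eq:amp1}, each value of $Y_0$ therefore determines a map $\tau_0:\Sigma^2\to\Sigma^2$ with $p=\tau_0(\zeta)$, and this map is a permutation. In the same way $Y_i$ determines a map $\tau_i$ with $s^{(i)}=\tau_i(\zeta)$. Given $(Y_0,Y_i,q)$, the pair $\zeta$ still takes every value. Hence, as maps,
\begin{align}
\tau_i=\pi^{(i)}_q\circ\tau_0. \label{eq:tables}
\end{align}

Since $\tau_0$ is independent of $q$, the law of $\tau_i$ given $q=\alpha$ is the law of $\pi^{(i)}_\alpha\circ\tau_0$. Since $\tau_i$ is independent of $q$, this law is the same for all $\alpha$. So the law of $\tau_0$ is invariant under left multiplication by the generators of $G$, and hence by all of $G$. Each orbit of this action has $|G|$ elements, which gives $H(\tau_0)\ge\log|G|$. Finally, $\tau_0$ is a function of $Y_0$, and by \eqref{eq:tables} it is also a function of $(Y_1,q)$. Therefore
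\begin{align}
I(Y_0;Y_1,q)\ge H(\tau_0)\ge\log|G|\ge D\kappa/4.
\end{align}

\paragraph{Achievability}
Start from the realization in Proposition~\ref{prop:core}(2). Draw $Y_0$ independently and uniformly from $\mathcal H$, and put
\[
\zeta:=Y_0^{-1}(p),\qquad Y_i:=\pi^{(i)}_q\circ Y_0.
\]
Then \eqref{eq:amp1} holds. Given $(Y_0,q)$, the pair $p$ is uniform, and so is $\zeta$. Given $q$, each of $Y_0,Y_1,Y_2$ is uniform on $\mathcal H$. This proves \eqref{eq:amp2}. The realization is a function of $R\kappa$ uniform bits with $R=2|Q|+17$.

Proposition~\ref{prop:embed} now gives an instance in which one user lacks a single message and
\begin{align}
n=O(N),\qquad m=O(N+|Q|),\qquad \lc\le2,\qquad D/4\le\ld\le m. \label{eq:master}
\end{align}
The family in Theorem~\ref{thm:main} consists of these instances, for all choices of $(\Gamma,g,Q)$.

\begin{rem}
The variable $Y_0$ is a secret codebook. Security forces its distribution to be unchanged by two small families of substitutions, and therefore by the whole group that they generate. The code must pay for that group even though each user decodes only $\kappa$ bits. We arrange for $|\mathcal H|$ to be a power of two so that a deterministic encoder can sample the codebook exactly from binary messages.
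\end{rem}

\subsection{The explicit family}

Take
\[
\Gamma=Q=\langle\gamma_1,\dots,\gamma_k\mid\gamma_1^2=\gamma_2,\ \dots,\ \gamma_{k-1}^2=\gamma_k,\ \gamma_k^2=1\rangle,\qquad g=\gamma_k.
\]
This group is cyclic of order $2^k$, and every nontrivial subgroup contains $g$. A point moved by $g$ thus has a trivial stabilizer, so $D=2^k$. Since $N=O(k)$, part 2 follows from \eqref{eq:master}.

\subsection{No computable bound}

We use Slobodskoi's theorem~\cite{slo} in the form of~\cite[Theorem~2.1]{bw}: \emph{there is a finitely presented group $\Gamma$ for which no algorithm decides whether a given word is nontrivial in some finite quotient of $\Gamma$.}

Suppose that $\ld\le f(n)$ on the whole family for some computable $f$, which we may take to be nondecreasing. By \eqref{eq:master} there is an integer $c$ such that $D\le4f(cN)$ for every word $g$ that is nontrivial in a finite quotient of this $\Gamma$. Given any word $g$, list the finitely many actions of $\Gamma$ on at most $4f(cN)$ points. The word is nontrivial in a finite quotient exactly when it moves a point in one of them. This is an algorithm, which is a contradiction.

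So every computable $f$ is exceeded by some instance of the family. For any $n_0$, Theorem~\ref{thm:upper}(1) lets us apply this to $f+\lceil\Lambda(n_0)\rceil$, and the resulting instance has more than $n_0$ users. This proves part 1. The same argument, with Remark~\ref{rem:fixed}, proves Corollary~\ref{cor:ic}.

\section{Proof of Theorem~\ref{thm:upper}}
\label{sec:pf2}

Call the set of users that hold a message its \emph{type}.

\subsection{Finiteness}

An instance with $n$ users is described by the vector in $\mathbb{Z}_{\ge0}^{2^n}$ that counts the messages of each type. A valid code stays valid when messages are added and left unused. By Dickson's lemma, the set of feasible vectors has finitely many coordinatewise minimal elements. Every feasible vector dominates one of them, so the largest of their optimal lengths bounds $\ld$.

\subsection{Linear codes}

In a linear code, \eqref{eq:dec} implies that $w_{d_j}$ is a linear function of $(X,W_{A_j})$. As $X_j$ is a linear function of $W_{A_j}$, there are matrices with $\kappa$ rows such that
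\[
w_{d_j}=\sum_{i\ne j}M_{ji}X_i+M_jW_{A_j}.
\]
Let $u_i$ send the $n-1$ vectors $M_{ji}X_i$, $j\neq i$, in place of $X_i$. Every user still decodes. The new broadcast is a function of the old one, so \eqref{eq:sec} is preserved.

\subsection{Centralized codes}

Put $b_0=0$ and $b_n=2^n(b_{n-1}+1)$. Then $b_n\le2^{n^2}$. We show by induction on $n$ that length $b_n$ suffices, the case $n=0$ being trivial.

Deleting users preserves the existence of a valid centralized code. So does deleting a message that all users hold, because its value can be fixed. We may therefore assume that no message is held by all users.

If $m\le b_n$, then $X$ takes at most $2^{m\kappa}$ values and can be written with $b_n\kappa$ bits. Otherwise, put $b=b_{n-1}$. Some $b+2$ messages $v_0,\dots,v_{b+1}$ have the same type $T$, and $|T|<n$. Keep only the users in $T$ and delete these messages. By induction, the resulting instance has a valid code $(x_1,\dots,x_b)$ with $x_j\in\F_2^\kappa$. In the original instance, send
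\[
v_0\qquad\text{and}\qquad x_j+v_j+v_{b+1},\quad j\in[b].
\]
A user in $T$ learns exactly $(x_1,\dots,x_b)$. Every other user decodes $v_0$. The last $b$ symbols are uniform even given any one of $v_1,\dots,v_{b+1}$ together with all the messages outside this list. Hence \eqref{eq:sec} holds for these users too.

\section{Conclusion}
\label{sec:end}

With zero error and perfect individual security, the cost of decentralizing PICOD has no computable bound in the number of users, and it can be linear in the number of messages. Linear codes cannot show the first effect, because they are either short or nonexistent. Our converse uses exact decoding and exact security, and we do not know whether it survives vanishing error and leakage. The true worst-case orders in parts 2 and 3 of Theorem~\ref{thm:upper} also remain open.

\appendices

\section{Proof of Proposition~\ref{prop:embed}}
\label{app:embed}

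\subsection{The instance}

Each variable $z$ receives two blocks of messages, $w_z$ and $w'_z$. A block is one message if $z$ is short and $R$ messages if $z$ is long. For a set $Z$ of variables, $[Z]$ denotes all the messages in their blocks. There are two further blocks $w_0,w'_0$ of $R$ messages each, and six \emph{control} messages $a,a',b,b',c,c'$.

User $u_1$ holds every message except $a'$. The next five users hold
\[
u_2:\{a,a',b\},\quad u_3:\{a,b,b'\},\quad u_4:\{b,b',c\},\quad u_5:\{b\},\quad u_6:\{b'\}.
\]
A \emph{guard} for a set $C$ of block messages is a user that holds $C\cup\{b\}$. The remaining users are:
\begin{itemize}
\item for each constraint $Z\to v$, a \emph{reader} that holds $[Z]\cup\{w'_v\}$, and a guard for $[Z\cup\{v\}]$;
\item for each constraint $Z\perp v$, a guard for $[Z]\cup\{w'_v\}$;
\item for each short variable $v$, a guard for the blocks of all the variables other than $v$.
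\end{itemize}
The numbers of users and messages are as claimed. Only $u_2$ holds $a'$, and only $u_1$ holds $c'$.

\subsection{A centralized code}

Send $c'$ and $a+a'+b'+c$. User $u_1$ decodes $a'$. Every other user decodes $c'$ and lacks at least two of $a,a',b',c$, so \eqref{eq:sec} holds. Thus $\lc\le2$.

\subsection{A decentralized code}

Write the given realization as $z=z(\rho)$ with $\rho$ uniform on $\F_2^{R\kappa}$. A long variable takes at most $2^{R\kappa}$ values, so we may assume that they lie in $\F_2^{R\kappa}$. Set $\rho:=w_0+w'_0$. User $u_2$ sends $a+a'$. User $u_1$ sends $b+b'$, $c+c'$, and
\[
X_z:=w_z+w'_z+z(\rho)\quad\text{for every variable }z.
\]
The length is at most $m$. The control messages and their three sums are independent of all the blocks, so the two parts can be checked separately.

A reader holds no control message. For every other user, exactly one of the pairs $\{a,a'\}$, $\{b,b'\}$, $\{c,c'\}$ has exactly one member in its side information, and the user decodes the partner. The sum of a pair of which it holds neither member reveals nothing about either member.

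For the blocks, the vectors $(X_z)_z$, $(w'_z)_z$, $\rho$ and $w'_0$ are a bijective image of the block messages. They are therefore independent and uniform. User $u_1$ holds all the blocks. The blocks held by any other user form a set $[Z]$, possibly empty, or a set $[Z]\cup\{w'_v\}$. Its view is equivalent to all the $X_z$, the primed blocks that it holds, and $(z(\rho))_{z\in Z}$.

If the user does not hold $w'_z$, then each of $w'_z$ and $w_z=X_z+w'_z+z(\rho)$ is independent of this view. The same is true of $w'_0$ and $w_0=\rho+w'_0$. The only other block to consider is $w_v=X_v+w'_v+v(\rho)$, for a user that holds $[Z]\cup\{w'_v\}$. If the user is a reader, then $Z\to v$ and it decodes $w_v$. If it is a guard, then $Z\perp v$ and $w_v$ is independent of its view. The code is valid.

\subsection{Converse}

Fix a valid decentralized code, with any $\kappa$. Write $C\Rightarrow w$ if the message $w$ is a function of $X$ and the messages in $C$. By validity, the view of a user determines exactly one message outside its side information, and each of the others is independent of that view.

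\emph{Step 1: $\{a,b\}\Rightarrow a'$.} User $u_1$ must decode $a'$, and only $X_2$ depends on $a'$. For fixed $(a,b)$, different values of $a'$ must therefore give different values of $X_2$.

\emph{Step 2: $\{a,b\}\Rightarrow b'$.} By Step 1, $u_3$ decodes $a'$ and can then imitate $u_2$. The message decoded by $u_2$ must thus lie in $\{a,a',b,b'\}$, so it is $b'$. Combining this with Step 1 gives the claim.

\emph{Step 3: $\{b\}\Rightarrow b'$ and $\{b'\}\Rightarrow b$.} If $u_4$ decoded $a$, it would also obtain $a'$. Hence $a$ is independent of $(X,b,b')$, and
\[
H(b'\mid X,b)=I(b';a\mid X,b)+H(b'\mid X,a,b)=0.
\]
Now $u_5$ decodes $b'$ and can imitate $u_6$, so $u_6$ must decode $b$.

\emph{Step 4: guards and readers.} By Step 3, a guard for $C$ decodes $b'$. Consequently,
\begin{align}
\text{each message outside } C\cup\{b,b'\}\text{ is independent of }(X,C). \label{eq:guard}
\end{align}
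Apply this to $C=[Z\cup\{v\}]$. The reader for $Z\to v$ can only decode $w_v$, $b$ or $b'$. Each of $b$ and $b'$ would reveal the other, so the reader decodes $w_v$.

\emph{Step 5: a realization.} Let $W'$ be the list of the messages $w'_z$ for all short $z$. By \eqref{eq:guard}, each such $w'_z$ is independent of the tuple formed by $X$ and the blocks of all the other variables.

Consider a constraint $Z\perp v$. By \eqref{eq:guard}, $w_v$ is independent of $(X,[Z],w'_v)$. Append the missing entries of $W'$ to this tuple one at a time. Each new entry is independent of $w_v$ and the current tuple taken together, so $w_v$ is independent of $(X,W',[Z])$.

Now condition on any value of $(X,W')$. Represent each short $z$ by $w_z$ and each long $z$ by $(w_z,w'_z)$. We have just verified the constraints $Z\perp v$, and Step 4 gives the constraints $Z\to v$. So this is a realization of $\mathcal S$ over $\F_2^\kappa$.

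\emph{Step 6: the length.} Let $Y$ and $Z$ be as in part 2 of the proposition, and write $[Y]$ for the two blocks of $Y$. They are independent of $(W',[Z])$. Averaging over $(X,W')$ gives
\[
\lambda\kappa\le I([Y];[Z]\mid X,W')\le I([Y];X,W',[Z])=I([Y];X\mid W',[Z])\le H(X)\le\kappa\ell.
\]
This completes the proof.

\begin{rem}
\label{rem:inter}
Only Step 1 uses the form of the encoders. Let $X$ instead be the $\kappa\ell$-bit transcript of an interactive broadcast protocol with independent private randomness, subject to \eqref{eq:dec} and \eqref{eq:sec}. The probability of a transcript $x$ given the messages has the form $\prod_i\phi_i(x,W_{A_i})$, and only $\phi_2$ involves $a'$. Given $(X,a,b)$, the message $a'$ is therefore independent of the remaining messages. Hence $H(a'\mid X,a,b)=H(a'\mid X,W_{A_1})=0$, and the converse still holds.
\end{rem}

\begin{rem}
\label{rem:fixed}
Prescribe for each user the message that it decodes in the decentralized code above. Then guards decode $b'$ and readers decode $w_v$ by definition, so Steps 5 and 6 apply to every valid centralized code. The optimal length of this secure IC instance lies between $\lambda$ and $m$.
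\end{rem}

\section{Encoding Sums and Endomorphisms}
\label{app:tools}

Call a system \emph{functional} if it has the following form. All its variables are short. Some of them, the \emph{sources}, are made independent and uniform by a chain of $\perp$ constraints. Every other variable is constrained to be a function of the sources, and all further constraints are of type $\to$. A realization is then a list of functions of the sources, and an almost sure identity holds for every value of the sources.

\subsection{Sums}

\begin{lem}
\label{lem:sum}
Let $z_1,\dots,z_h$ be $\nu$-tuples of variables of a functional system, where $\nu\in\{1,2\}$, and let $\mathcal T\subseteq[h]^3$. The system can be enlarged to a functional system with $3\nu$ more sources, at a cost of $O(h+|\mathcal T|)$ in size, so that the following holds. A realization of the old system extends to the new one if and only if there are an abelian group $B$ and bijections $\varphi_i:\Sigma^\nu\to B$ for which
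\begin{align}
\varphi_k(z_k)-\varphi_i(z_i)-\varphi_j(z_j)\ \text{ is constant, for each }(i,j,k)\in\mathcal T. \label{eq:sum}
\end{align}
\end{lem}

\begin{proof}
All new objects are $\nu$-tuples. To make three tuples a \emph{line} is to require that any two of them determine the third. Add sources $\xi_1,\xi_2,\xi_3$, tuples $\xi_{12},\xi_{13},\xi_{23},\xi_{123}$, and the lines
\[
(\xi_1,\xi_2,\xi_{12}),\ (\xi_1,\xi_3,\xi_{13}),\ (\xi_2,\xi_3,\xi_{23}),\ (\xi_1,\xi_{23},\xi_{123}),\ (\xi_2,\xi_{13},\xi_{123}),\ (\xi_3,\xi_{12},\xi_{123}).
\]
For each $i$ add tuples $z_i^1,z_i^2,z_i^{12}$ and the lines
\begin{align}
(z_i,\xi_1,z_i^1),\ (z_i,\xi_2,z_i^2),\ (z_i,\xi_{12},z_i^{12}),\ (z_i^1,\xi_2,z_i^{12}),\ (z_i^2,\xi_1,z_i^{12}). \label{eq:reg}
\end{align}
For each $(i,j,k)\in\mathcal T$ add $(z_i^1,z_j^2)\to z_k^{12}$.

Suppose that \eqref{eq:sum} holds, and identify $\Sigma^\nu$ with $B$ for the new tuples. For an index set $J$, put $\xi_J=\sum_{l\in J}\xi_l$ and $z_i^J=\xi_J+\varphi_i(z_i)$. All the new constraints are then satisfied.

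Conversely, take a realization of the new system and write $\xi_{123}=F(\xi_1,\xi_2,\xi_3)$. The lines make $F$ bijective in each argument. Fix a base point and call its image $0$. Rename the values of the three sources so that the base point is $(0,0,0)$ and $F(y,0,0)=F(0,y,0)=F(0,0,y)=y$. The last three lines let us rename the values of $\xi_{12},\xi_{13},\xi_{23}$ so that they equal $F(\xi_1,\xi_2,0)$, $F(\xi_1,0,\xi_3)$ and $F(0,\xi_2,\xi_3)$.

Since $F$ depends only on $(\xi_{12},\xi_3)$, we obtain the first of the following identities. The other two are symmetric:
\begin{align*}
F(\xi_1,\xi_2,\xi_3)&=F(\xi_{12},0,\xi_3)=F(0,\xi_{12},\xi_3),\\
F(\xi_1,\xi_2,\xi_3)&=F(\xi_1,\xi_{23},0)=F(\xi_1,0,\xi_{23}),\\
F(\xi_1,\xi_2,\xi_3)&=F(\xi_{13},\xi_2,0)=F(0,\xi_2,\xi_{13}).
\end{align*}
Hence $y+y':=F(y,y',0)=F(y,0,y')=F(0,y,y')=F(y',y,0)$, and $(\xi_1+\xi_2)+\xi_3=F(\xi_1,\xi_2,\xi_3)=\xi_1+(\xi_2+\xi_3)$. This operation is commutative, associative and cancellative, with identity $0$. It defines an abelian group $B$, and $\xi_{12}=\xi_1+\xi_2$.

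Fix $i$ and a value $z^*$ taken by $z_i$. On the event $z_i=z^*$, the pair $(\xi_1,\xi_2)$ still takes all values, and $z_i^1,z_i^2,z_i^{12}$ are bijective functions of $\xi_1,\xi_2,\xi_{12}$, respectively. Rename their values so that these bijections are the identity. The last two lines in \eqref{eq:reg} then read
\[
z_i^{12}=z_i^1+\xi_2=z_i^2+\xi_1.
\]
These relations hold everywhere, since all argument pairs already occur on the event $z_i=z^*$.

Write $z_i^{12}=f(z_i,\xi_1+\xi_2)$ and $\varphi_i:=f(\cdot,0)$. As $z_i^1$ does not depend on $\xi_2$, we may evaluate it at $\xi_2=-\xi_1$. This gives $z_i^1=\xi_1+\varphi_i(z_i)$, and hence $z_i^J=\xi_J+\varphi_i(z_i)$ for all three superscripts. The first line in \eqref{eq:reg} makes $\varphi_i$ injective on the range of $z_i$, so it extends to a bijection.

Finally, the expression in \eqref{eq:sum} equals $z_k^{12}-z_i^1-z_j^2$, which is a function of $(z_i^1,z_j^2)$. Whatever the old sources are, some choice of $\xi_1,\xi_2$ makes this pair $(0,0)$. So the expression is constant.
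\end{proof}

\subsection{Endomorphisms}

By Lemma~\ref{lem:sum} with $\nu=1$, we may design a functional system as if its variables took values in one abelian group $V$ of order $|\Sigma|$. We may also use \emph{sum constraints} $z\doteq z'+z''$, where $\doteq$ means equality up to an additive constant. The lemma is applied once, after all such variables and constraints have been listed.

Take seven sources: pairs $p=(p_0,p_1)$, $q=(q_0,q_1)$, $r=(r_0,r_1)$, and a single variable $x$. An \emph{operator} is a symbol $T$ with a \emph{parameter} $\theta_T$, which is $q$, $r$ or empty. An \emph{expression} is a sum of products of operators, the empty product being $\Id$. An \emph{interpretation} assigns to each operator, and each value of its parameter, an endomorphism of $V$.

\begin{lem}
\label{lem:op}
Given a list of expressions, one can add variables and constraints, in number linear in its total length, including a variable $y_\Phi$ for each expression $\Phi$, so that:
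\begin{enumerate}
\item Every realization yields an interpretation in which each $y_\Phi-\Phi p_0$ depends only on the parameters occurring in $\Phi$.
\item Every interpretation yields a realization with $y_\Phi=\Phi p_0$ for all $\Phi$.
\end{enumerate}
\end{lem}

\begin{proof}
For each operator $T$ add a variable $x_T$ with $(\theta_T,x)\to x_T$. To \emph{apply} $T$ to a variable $y$ that is a function of $(p,q,r)$, add new variables $y^T,y',y''$ with
\[
(\theta_T,y)\to y^T,\qquad y'\doteq y+x,\qquad(\theta_T,y')\to y'',\qquad y''\doteq y^T+x_T.
\]
The result $y^T$ is again a function of $(p,q,r)$. First apply each operator to $p_0$. Then build each $y_\Phi$ from $p_0$ by applications and sum constraints. For part 2, set $x_T=Tx$, $y^T=Ty$, $y'=y+x$ and $y''=Ty'$.

For part 1, consider one application and fix the value of $\theta_T$. Write $x_T=f(x)$ and $y^T=f_1(y)$. After absorbing the constants, there is a function $f_2$ with
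\[
f_2(y+x)=f_1(y)+f(x)
\]
for all $x\in V$ and all attainable $y$. When $y=p_0$, every $y$ is attainable. Setting $y=0$ and then $x=0$ shows that $f(y+x)=f(y)+f(x)-f(0)$. So $T:=f-f(0)$ is an endomorphism.

The function $f$ is the same in all applications of $T$. In any of them, setting $x=-y$ gives $f_1(y)=Ty+f_2(0)-f(0)$. Thus $y^T-Ty$ depends only on $\theta_T$. The claim follows by induction on the expression.
\end{proof}

The constraint $(q,r)\to y_\Phi$ now forces $\Phi=0$ for every $(q,r)$. We always impose $\Id+\Id=0$ in this way, which makes $V$ a vector space of dimension $\kappa$ over $\F_2$. An identity $\Phi=\Psi$ is then imposed as $\Phi+\Psi=0$.

\section{Proof of Proposition~\ref{prop:core}}
\label{app:core}

\subsection{The system}

Use an operator $L$ with parameter $q$ and an operator $L'$ with parameter $r$. The other operators have no parameter. They are $\gamma,\bar\gamma,J_\gamma$ for each generator $\gamma$ of $\Gamma$, and $\sigma,\bar\sigma,E,J,C_1,\dots,C_4$. In a group word, $\gamma^{-1}$ is read as $\bar\gamma$. Impose the identities
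\begin{align}
&\Id+\Id=0,\qquad L^2=L,\qquad LL'=L'L, \label{eq:i1}\\
&\gamma\bar\gamma=\Id,\qquad(\gamma L\bar\gamma)L'=L'(\gamma L\bar\gamma)\qquad\text{for each generator $\gamma$ and for $\gamma=\sigma$}, \label{eq:i2}\\
&\text{each relator equals }\Id,\qquad C_1(g+\Id)C_2+C_3(g+\Id)C_4=\Id, \label{eq:i3}\\
&\gamma+\Id=(\sigma+\Id)J_\gamma\qquad\text{for each generator }\gamma, \label{eq:i4}\\
&EL=LE,\qquad J\sigma=J,\qquad JE=E. \label{eq:i5}
\end{align}
Put $t:=\sigma(\Id+E)$, and include $L$, $L'$ and $\Id+tL$ in the list of expressions. Add pairs $s,s',s''$ and the constraints
\begin{align}
&s_0\doteq p_0+q_0,\quad s_1\doteq p_1+q_1+y_L,\quad s'_0\doteq p_0+r_0,\quad s'_1\doteq p_1+r_1+y_{L'}, \label{eq:s}\\
&(q,r)\to s'',\qquad(s,s',s'',p_1)\to p_0, \label{eq:four}\\
&(q,y_{\Id+tL})\to p_0. \label{eq:inv}
\end{align}
A sum of three terms uses one intermediate variable. The distinguished outputs are $s^{(1)}:=s$ and $s^{(2)}:=(y_{\Id+tL},p_1)$.

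Apply Lemma~\ref{lem:sum} with $\nu=1$ to enforce all the sum constraints. Apply it again with $\nu=2$ to the pairs $p,q,r,s,s',s''$, with the triples
\begin{align}
(p,q,s),\qquad(p,r,s'),\qquad(q,r,s''). \label{eq:B}
\end{align}
The result is a functional system of size $O(N)$ with $7+3+6=16$ sources.

\subsection{Converse}

Fix a realization, and rename the values of the variables as elements of $V$. This only conjugates $G$. For $K\in\mathrm{End}(V)$ let $U(K)$ be the map $(p_0,p_1)\mapsto(p_0,p_1+Kp_0)$.

By Lemma~\ref{lem:op} and \eqref{eq:s}, we have $s=\pi^{(1)}_q(p)$ and $s'=\pi'_r(p)$ for affine permutations with linear parts $U(L_q)$ and $U(L'_r)$. Also $s^{(2)}=\pi^{(2)}_q(p)$ for an affine map with linear part $\mathrm{diag}(\Id+tL_q,\Id)$. It is a permutation by \eqref{eq:inv}.

\emph{Step 1: $L_q$ takes at least $2^\kappa$ values.} Let $B$ be the abelian group of order $2^{2\kappa}$ given by \eqref{eq:B}. Identify the alphabet $V^2$ of $p$ with $B$ through the bijection of Lemma~\ref{lem:sum}, and fix values $q^*,r^*$. As $q$ varies, the maps $(\pi^{(1)}_{q^*})^{-1}\pi^{(1)}_q$ are exactly the translations of $B$. So are the maps $(\pi'_{r^*})^{-1}\pi'_r$ as $r$ varies.

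Translation by $\delta\in B$ is therefore an affine map of $V^2$, with a linear part $U(K_\delta)$. The map $\delta\mapsto K_\delta$ is an additive homomorphism whose image is
\[
\mathcal M:=\{L_q+L_{q^*}:q\in V^2\}=\{L'_r+L'_{r^*}:r\in V^2\}.
\]
If $K_\delta=0$, then translation by $\delta$ is a translation of $V^2$, so its square is the identity. The kernel is thus contained in $B[2]:=\{\delta\in B:2\delta=0\}$.

Adding the same $\delta\in B[2]$ to the $B$-labels of $p$, $q$ and $r$ leaves $s,s',s''$ unchanged. By \eqref{eq:four}, the values of $p$ in one coset of $B[2]$ must have distinct coordinates $p_1$. Hence $|B[2]|\le2^\kappa$, and $|\mathcal M|\ge2^\kappa$.

\emph{Step 2: $\mathcal M$ is the algebra of diagonal matrices.} By \eqref{eq:i1}, each $L_q$ commutes with every $L'_r$, hence with $\mathcal M$, and hence with every $L_{q'}\in L_q+\mathcal M$. Commuting idempotents are diagonal in a common basis $(\varepsilon_\omega)_{\omega\in\Omega}$, where $|\Omega|=\kappa$. There are only $2^\kappa$ diagonal matrices. By Step 1, $L_q$ runs through all of them, and they form $\mathcal M$.

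A matrix that commutes with all diagonal matrices is diagonal. So the $L'_r$ are diagonal. They form a coset of $\mathcal M$, so they also run through $\mathcal M$. Let $P_\omega\in\mathcal M$ be the projection onto $\varepsilon_\omega$.

\emph{Step 3: $\sigma$ has long cycles.} By \eqref{eq:i2}, each generator $\gamma$ is invertible and $\gamma P_\omega\gamma^{-1}$ is diagonal of rank one. Over $\F_2$ this means that $\gamma$ permutes the basis. The same holds for $\sigma$.

By \eqref{eq:i3}, the generators define an action of $\Gamma$ on $\Omega$, and $\mathrm{rank}(g+\Id)\ge\kappa/2$. Thus $g$ moves at least $\kappa/2$ points. By the definition of $D$, each of them lies in a $\Gamma$-orbit of size at least $D$.

Every vector in the image of $\sigma+\Id$ has even weight on each cycle of $\sigma$. By \eqref{eq:i4}, $\varepsilon_\omega+\varepsilon_{\gamma\omega}$ is such a vector, so $\omega$ and $\gamma\omega$ lie on the same cycle. The cycles are therefore unions of $\Gamma$-orbits, and those of length at least $D$ cover at least $\kappa/2$ points.

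\emph{Step 4: $t$ breaks each cycle at most once.} By \eqref{eq:i5}, $E$ is diagonal. Call $\omega$ \emph{marked} if $E\varepsilon_\omega=\varepsilon_\omega$. The vector $J\varepsilon_\omega$ is constant along each cycle of $\sigma$, and it equals $\varepsilon_\omega$ when $\omega$ is marked. So a cycle has at most one marked point.

The matrix $t$ sends $\varepsilon_\omega$ to $0$ if $\omega$ is marked, and to $\varepsilon_{\sigma\omega}$ otherwise. A cycle of length $l$ can thus be listed as $\omega_1,\dots,\omega_l$ with $t\varepsilon_{\omega_i}=\varepsilon_{\omega_{i+1}}$ for $i<l$. Every power of $t$ has at most one nonzero entry in each row. Hence, for $i\le j$, the matrix $P_{\omega_j}t^{j-i}$ has a single nonzero entry, in position $(\omega_j,\omega_i)$. By Step 3,
\begin{align}
\dim\mathrm{span}\{Kt^j:K\in\mathcal M,\ j\ge0\}\ge\sum_{\text{cycles}}\frac{l(l+1)}2\ge\frac{D\kappa}4. \label{eq:dim}
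\end{align}

\emph{Step 5: $G$ is large.} The elements of $G$ are affine. Let $G_0$ be the group of their linear parts, and let $\mathcal K:=\{K:U(K)\in G_0\}$. This is an additive group, and it contains $\mathcal M$ by Step 1.

Choose $\alpha,\beta$ with $L_\alpha=0$ and $L_\beta=\Id$. The linear part of $(\pi^{(2)}_\alpha)^{-1}\pi^{(2)}_\beta$ is $\Delta:=\mathrm{diag}(\Id+t,\Id)$, and
\[
\Delta^{-1}U(K)\Delta=U(K+Kt).
\]
So $\mathcal K$ is closed under $K\mapsto Kt$. By \eqref{eq:dim}, $\log|G|\ge\log|\mathcal K|\ge D\kappa/4$. This proves part 1.

\subsection{Achievability}

Let $\Omega=Q=\{\omega_1,\dots,\omega_\kappa\}$ and $V=\F_2^\Omega$. Interpret the operators as follows.
\begin{itemize}
\item $L_q=\mathrm{diag}(q_0)$ and $L'_r=\mathrm{diag}(r_0)$.
\item Each generator acts on $Q$ by left multiplication, and $\sigma$ is the cycle $\omega_1\mapsto\omega_2\mapsto\dots\mapsto\omega_\kappa\mapsto\omega_1$. The barred operators are the inverses.
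\item $E=P_{\omega_\kappa}$, and $J\varepsilon_\omega=\varepsilon_{\omega_\kappa}$ for all $\omega$.
\item The image of $\sigma+\Id$ consists of all even-weight vectors, so it contains the image of $\gamma+\Id$. Choose $J_\gamma$ to satisfy \eqref{eq:i4}.
\item The permutation $g$ has no fixed point, so it has at most $\kappa/2$ cycles and $\mathrm{rank}(g+\Id)\ge\lceil\kappa/2\rceil$. Write $\Id$ as a sum of two matrices of rank at most $\lceil\kappa/2\rceil$. Each has the form $C(g+\Id)C'$, which gives $C_1,\dots,C_4$.
\end{itemize}
Then \eqref{eq:i1}--\eqref{eq:i5} hold. Use the realization of Lemma~\ref{lem:op}(2), with all the constants in \eqref{eq:s} equal to zero.

Identify a pair $(v_0,v_1)$ of binary vectors with $v_0+2v_1\in B:=\mathbb{Z}_4^\Omega$. The vector $L_qp_0$ is the carry in the addition of $p$ and $q$. Thus $s=p+q$ and $s'=p+r$ in $B$. Put $s''=q+r$ in $B$. The triples \eqref{eq:B} satisfy \eqref{eq:sum}, and $s+s'-s''=2p$ determines $p_0$, so \eqref{eq:four} holds.

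The matrix $t$ is strictly lower triangular. Hence $\Id+tL_q$ is lower unitriangular, and \eqref{eq:inv} holds. By Lemma~\ref{lem:sum}, the realization extends to the whole system, as a function of its $16$ sources.

Finally, all the maps $\pi^{(i)}_\alpha$ lie in the group $\mathcal H$ of affine maps of $\F_2^{2\kappa}$ with lower unitriangular linear part. Its order is $2^{2\kappa}\cdot2^{\kappa(2\kappa-1)}=2^{\kappa(2\kappa+1)}$. This proves part 2.

\end{document}
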